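# SHARP RESTART COUNTS FOR STOCHASTIC NONLINEAR SYSTEMS: FROM ISOLATED SOLUTIONS TO SMOOTH SOLUTION SETS OF ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system of equations known only through simulation can be solved by fixing a sample and running a local solver from many independent random starts. Suppose the sampling error has order $1/\beta$. For finitely many solutions, Pasupathy (2019) located, up to a factor $1+o(1)$, the number of restarts that keeps the expected Hausdorff error at this order. Under a rate condition on the attraction probabilities, we locate it up to an additive constant and find the limiting error in the critical window.

We then drop the finiteness assumption. Consider twice differentiable systems that obey a linear error bound, Newton-type or gradient solvers, and a starting density bounded below near the solutions. For a solution set of dimension $d\ge1$, order $\beta^d\log\beta$ restarts are necessary and sufficient. If almost every start converges regularly and the limit points have a continuous density, we also obtain the exact leading term of the error. For the same systems and solvers, an explicit set of $O(\beta^d)$ starts removes the logarithm, and this order is optimal.

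## 1 INTRODUCTION

We study the recovery of the entire solution set $\pi^*$ of a system $g(x)=0$ of $p$ equations in $q$ unknowns. The function $g$ is available only through an estimator $G_m$ built from a sample of size $m$. Its error has order $1/\beta$, where $\beta=\beta(m)$; for sample means, $\beta=\sqrt m$. Equilibrium models and first-order optimality conditions lead to such systems. So do estimated equality constraints, which usually define a curve or a surface.

The *method of random restarts* (MRR) runs a local solver on $G_m$ from $r$ independent starts and returns the zeros it reaches. Let $H$ be the Hausdorff distance between the returned set and $\pi^*$. Pasupathy (2019) analyzed $\mathrm E[H]$ for finite $\pi^*$. Let $\rho_*$ be the smallest probability of an attraction region, and put $\lambda=-\log(1-\rho_*)$. His main result (Proposition 5 there) states that if $r/\log\beta\to l$, then $\beta\mathrm E[H]$ stays bounded for $l>1/\lambda$ and diverges for $l<1/\lambda$. It leaves open the case $l=1/\lambda$ and the value of the limit.

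Other work addresses parts of the problem. For finitely many optima, Chen (2018) studies inference after randomly initialized gradient ascent, and Jaiswal and Larson (2021) give an adaptive multistart method that limits the number of local runs. For solution manifolds, the closest work is Chen (2022). It proves Hausdorff stability of the manifold and local convergence of gradient descent, proposes random starts, and leaves the stability of the attraction regions to future work. The covering radius of independent points from a *fixed* distribution on a *fixed* manifold is well understood (Janson 1986; Reznikov and Saff 2016; Penrose and Yang 2025). In MRR both are random, and the distribution results from infinitely many solver steps. We know of no earlier result that determines the number of restarts in this situation.

We therefore ask three questions.

- What is the error of MRR at the critical number of restarts?
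- What replaces the logarithmic rule when the solutions are not isolated?
- Can dependent starts do better, and by how much?

### 1.1 Contributions

(i) For finite $\pi^*$ with at least two points and an arbitrary solver, Proposition 5 gives
$$\mathrm E[H]=\mathrm E[e_m]+(1+o(1))\,\Delta_*(1-\rho_*)^r+o(1/\beta).$$
Here $e_m$ is the error of the full sample-path solution set, and $\Delta_*$ is explicit. The threshold is thus $r=\lambda^{-1}\log\beta+O(1)$. Besides two consequences of the assumptions in Pasupathy (2019), we need a rate condition on the attraction probabilities. An example shows that even the earlier statement needs some condition of this kind. Proposition 6 gives sufficient conditions for standard solvers.

(ii) Our main result, Proposition 7, treats solution sets of dimension $d\ge1$. Under the smoothness, error-bound, solver and sampling assumptions (S1)–(S5) below,
$$\mathrm E[H]\asymp\frac1\beta+\Big(\frac{\log r}{r}\Big)^{1/d}.$$
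The required number of restarts therefore has order $\beta^d\log\beta$. Nothing is assumed about attraction regions, and the lower bound holds for every solver. If almost every start converges regularly and the limit points have a continuous density, we obtain the exact leading term for every sequence $r\to\infty$.

(iii) Under (S1)–(S4), $O(\beta^d)$ starts on the $d$-dimensional faces of a fixed, sufficiently fine cubical grid give error $O(1/\beta)$ (Proposition 8). No choice of starts, even an adaptive one, achieves this with a smaller order.

### 1.2 Organization

Section 2 fixes the setting and shows how the solution set and the solver respond to sampling error. Section 3 derives the error formulas and restart counts. Section 4 discusses consequences and limitations.

## 2 PRELIMINARIES

We allow a run of the solver to fail, so the method takes the following form.

**Method of Random Restarts (MRR):**

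1. Build $G_m$ from a sample of size $m$.
2. Draw $r$ starts from a distribution $\mu$, independently of each other and of $G_m$.
3. Run the solver on $G_m$ from each start. A run either ends at a zero of $G_m$ or fails.
4. Return the set $R$ of zeros reached.

### 2.1 Notation and Terminology

The domain $\mathcal D\subset\mathbb R^q$ is bounded, open and convex. For $F:\overline{\mathcal D}\to\mathbb R^p$, we write $Z(F)$ for the zero set, $DF$ for the Jacobian, and $\|F\|_j$ for the $C^j$ norm. The set $\pi^*=Z(g)$ is a nonempty compact subset of $\mathcal D$. The closed ball of radius $s$ about $x$ is $V(x,s)$, the volume of the unit ball of $\mathbb R^k$ is $\omega_k$, and $J^+$ is the pseudoinverse of $J$.

The Hausdorff distance is $\mathbb H$, and distances to the empty set are taken to be $\operatorname{diam}\mathcal D$. We put
$$H=\mathbb H(R,\pi^*),\qquad e_m=\mathbb H(Z(G_m),\pi^*).$$
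Limits are taken as $m\to\infty$, with $\beta\to\infty$ and, for MRR, $r=r(m)\to\infty$. An event is *negligible* if its probability is $o(1/\beta)$. Discarding such an event changes $\mathrm E[H]$ by $o(1/\beta)$. The constant $C$ may change from line to line.

Given $t>0$, call $F$ *admissible* if it is $C^2$, has a zero, and satisfies the error bound
$$|F(x)|\ge t\operatorname{dist}(x,Z(F))\qquad(x\in\overline{\mathcal D}).$$
This is the slope condition $A_3$ of Pasupathy (2019), read with the point-to-set distance as in the proofs there. The phrase "$F$ near $g$" means that $F$ is admissible and $\|F-g\|_2$ is small enough. Limits $F\to g$ are understood in the same sense.

### 2.2 Stability of the Solution Set and the Solver

Our results for smooth systems use the following assumptions. Propositions 4 and 5 use none of them.

- **(S1)** The functions $g$ and $G_m$ are $C^2$. For some $t>0$, $g$ is admissible and the event that $G_m$ is not admissible is negligible.
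- **(S2)** For each $\delta>0$, the event $\{\|G_m-g\|_2>\delta\}$ is negligible.
- **(S3)** In the supremum norm, $\beta(G_m-g)$ converges in distribution to a continuous field $W$, and $\beta\|G_m-g\|_0$ is uniformly integrable. With $\zeta(u)=-Dg(u)^+W(u)$, the constant $\kappa=\mathrm E[\max_{\pi^*}|\zeta|]$ is positive.
- **(S4)** The solver iterates $N_F(x)=x-A(DF(x))F(x)$, where $A$ is $C^1$ on an open set of matrices $\mathcal O\supset Dg(\pi^*)$. For $J$ in a neighborhood of $Dg(\pi^*)$, the matrix $A(J)J$ is symmetric, has kernel $\ker J$, and has eigenvalues in $[0,2)$. A run fails if it leaves $\{x\in\mathcal D:DF(x)\in\mathcal O\}$ or does not converge to a zero.
- **(S5)** The distribution $\mu$ has a lower semicontinuous density $\varphi$ that is positive on $\pi^*$.

Suppose $G_m$ averages independent copies of a random function whose $C^{2,1}$ norm has a finite second moment. Then $\mathrm E\|G_m-g\|_2^2=O(1/m)$ and the functional central limit theorem holds (van der Vaart and Wellner 1996, Theorems 2.5.6, 2.7.11, 2.14.2 and 2.14.5). This gives (S2), and (S3) unless $\zeta\equiv0$. If $Dg$ also has full row rank on $\pi^*$, then (S1) follows, because metric regularity survives small $C^1$ perturbations (Dontchev and Rockafellar 2014). Assumption (S1) also admits rank-deficient systems whose error bound survives sampling.

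Assumption (S4) covers three standard solvers:

- Newton and Gauss–Newton: $A(J)=J^\top(JJ^\top)^{-1}$, on matrices of full row rank.
- Levenberg–Marquardt with fixed damping $\gamma>0$: $A(J)=(J^\top J+\gamma I)^{-1}J^\top$.
- Gradient descent on $|F|^2/2$ with a small fixed step $\gamma$: $A(J)=\gamma J^\top$.

Let $L_F(x)$ be the end point of the run from $x$. Write $L=L_g$, and let $\Omega$ be the set on which $L$ is defined. Let $Q_J$ be the orthogonal projector onto $\ker J$, and write $Q_u=Q_{Dg(u)}$.

**Proposition 1** Let $g$ be admissible.

(i) For $F$ near $g$, the set $Z(F)$ is a finite disjoint union of compact connected $C^2$ manifolds without boundary. At $y\in Z(F)$, the tangent space is $\ker DF(y)$, and the nonzero singular values of $DF(y)$ are at least $t$.

(ii) Under (S4), $\Omega$ is an open neighborhood of $\pi^*$, the map $L$ is $C^1$, and $DL(u)=Q_u$ on $\pi^*$. For each compact $K\subset\Omega$ and $F$ near $g$, the map $L_F$ is defined and $C^1$ around $K$. Moreover, $L_F\to L$ in $C^1(K)$ as $F\to g$.

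*Proof.* Applying each error bound at the zeros of the other function gives
$$\mathbb H(Z(F),\pi^*)\le\|F-g\|_0/t.\tag{1}$$
In particular, $Z(F)\subset\mathcal D$.

Fix $y\in Z(F)$, let $J=DF(y)$, and let $P$ project orthogonally onto the range of $J$. Near $y$, the set $\{PF=0\}$ is a $C^2$ manifold that contains $Z(F)$ and has tangent space $\ker J$ at $y$. Let $x$ be a point of this manifold, and let $y'$ be a zero of $F$ nearest to $x$. Since $(I-P)DF(y)=0$,
$$t|x-y'|\le|F(x)|=|(I-P)(F(x)-F(y'))|\le C|x-y|\,|x-y'|.$$
So $x=y'$ when $x$ is close to $y$, and $Z(F)$ coincides locally with the manifold. Compactness leaves finitely many components. For $v\perp\ker J$ we have $\operatorname{dist}(y+sv,Z(F))=s|v|+o(s)$ as $s\downarrow0$, so $|Jv|\ge t|v|$. This proves (i).

For (ii), take a small compact neighborhood of $Dg(\pi^*)$, and keep the matrices in it whose nonzero singular values are at least $t$. They form a compact set on which the rank is locally constant. By (S4), there is $\theta_0\in(0,1)$ such that on this set $S_J=I-A(J)J$ satisfies
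$$\|S_J\|\le1,\qquad\|S_J^{\,n}-Q_J\|\le\theta_0^n\quad(n\ge0).$$

Fix $\theta\in(\theta_0,1)$. If $x$ is close to $Z(F)$ and $y$ is a nearest zero, then $x-y\perp\ker DF(y)$ and
$$N_F(x)-y=S_{DF(y)}(x-y)+O(|x-y|^2).$$
Hence $|N_F(x)-y|\le\theta|x-y|$, and the step has length at most $2|x-y|$. There is thus a fixed open neighborhood $U$ of $\pi^*$ such that, for $F$ near $g$ and $x\in U$, the iterates $x_n=N_F^n(x)$ converge to a zero, with
$$|x_n-L_F(x)|\le C\theta^n\operatorname{dist}(x,Z(F)).\tag{2}$$

Now put $J=DF(L_F(x))$. Differentiating $N_F$ and using (2) gives $DN_F(x_n)=S_J+E_n$ with $\|E_n\|\le C\theta^n$. The matrices $T_n=D(N_F^n)(x)$ are therefore bounded in norm by $\prod_j(1+C\theta^j)<\infty$, and
$$T_n=S_J^{\,n}+\sum_{j<n}S_J^{\,n-1-j}E_jT_j.$$
It follows that
$$\Big\|T_n-Q_J\Big(I+\sum_{j\ge0}E_jT_j\Big)\Big\|\le\theta_0^n+C\sum_{j<n}\theta_0^{\,n-1-j}\theta^j+C\theta^n\le C\theta^n.$$
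So $N_F^n\to L_F$ in $C^1(U)$, uniformly over $F$ near $g$. For fixed $n$, we also have $N_F^n\to N_g^n$ in $C^1$ on compact sets where $N_g^n$ is defined. Together these facts prove the convergence claim on compact subsets of $U$.

If $F=g$ and $x=u\in\pi^*$, every $E_j$ vanishes, so $DL(u)=Q_u$. Finally, each $x\in\Omega$ has an iterate $N_g^n(x)\in U$. The identity $L_F=L_F\circ N_F^n$ carries the conclusions to a neighborhood of $x$, and finitely many such neighborhoods cover $K$. □

Part (i) is in substance due to Behling and Iusem (2013). Differentiability of limit maps goes back to Falconer (1983) and, for Gauss–Newton, to Beyn (1993). We included the proof because we need uniformity in $F$.

Let $d$ be the largest dimension of a component of $\pi^*$, and let $M$ be the union of the components of that dimension. Let $\operatorname{vol}$ denote $k$-dimensional volume on each $k$-dimensional component, with counting measure for $k=0$. Let $\sigma$ be the nearest-point map onto $\pi^*$.

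We use three standard properties of compact $C^2$ submanifolds. First, $\sigma$ is $C^1$ near $\pi^*$, with $D\sigma(u)=Q_u$. Second, $\operatorname{vol}V(u,s)\sim\omega_ks^k$ as $s\downarrow0$, uniformly on $k$-dimensional components. Third,
$$|(I-Q_u)(v-u)|\le C|v-u|^2\qquad(u,v\in\pi^*).\tag{3}$$

Sampling moves the solution set in normal directions, whereas a shortage of restarts leaves gaps in tangential directions. The next result combines the two errors.

**Proposition 2** Let $g$ be admissible, let $F$ be near $g$, and let $R\subset Z(F)$ be compact. Put
$$z_F(u)=-Dg(u)^+F(u),\qquad c(u)=\operatorname{dist}(u,\sigma(R)),\qquad\Gamma=\max_{u\in\pi^*}\sqrt{|z_F(u)|^2+c(u)^2}.$$
Then
$$|\mathbb H(R,\pi^*)-\Gamma|\le C\|F-g\|_1\,(\Gamma+\|F-g\|_0).$$

*Proof.* Write $\epsilon=\|F-g\|_0$ and $\eta=\|F-g\|_1$. Then $|z_F|\le\epsilon/t$, which settles the case $R=\emptyset$. The rank of $Dg$ is locally constant on $\pi^*$, so $Dg^+$ is Lipschitz there, and $z_F$ has Lipschitz constant at most $C\eta$.

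Let $y\in R$ and $v=\sigma(y)$. Then $|y-v|\le\epsilon/t$ and $y-v\perp\ker Dg(v)$. Taylor's formula gives
$$0=F(y)=F(v)+Dg(v)(y-v)+O(\eta\epsilon),$$
so $y-v=z_F(v)+O(\eta\epsilon)$. In particular, $\operatorname{dist}(y,\pi^*)\le\Gamma+C\eta\epsilon$.

For any $u\in\pi^*$, inequality (3) gives $|\langle y-v,v-u\rangle|\le C\epsilon|v-u|^2$. Also, $|y-v|=|z_F(u)|+O(\eta\epsilon+\eta|v-u|)$. Therefore
$$|y-u|=(1+O(\eta))\sqrt{|z_F(u)|^2+|v-u|^2}+O(\eta\epsilon).$$
Minimize over $y\in R$ and maximize over $u\in\pi^*$. □

The linearization $z_F$ is familiar from level-set estimation (Chen, Genovese, and Wasserman 2017). To control the gaps $c$, we need the probabilities of very small balls, which weak convergence does not provide.

Let $\nu_F$ be the image of $\mu$ under $\sigma\circ L_F$. Its mass is below one if runs can fail. Call $x\in\Omega$ *regular* if the rank of $DL(x)$ equals the dimension of $\pi^*$ at $L(x)$. By Proposition 1, the regular points form an open set $\Omega'\supset\pi^*$.

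**Proposition 3** Let $g$ be admissible, and assume (S4) and (S5). The image of $\mu|_{\Omega'}$ under $L$ has a lower semicontinuous density $f:\pi^*\to(0,\infty]$ with respect to $\operatorname{vol}$, with the following properties.

(i) If $h$ is continuous and $0\le h<f$, then $\nu_F\ge h\operatorname{vol}$ for $F$ near $g$.

(ii) If $\mu(\Omega')=1$, then $\nu_F\to f\operatorname{vol}$ in total variation as $F\to g$.

*Proof.* Let $\psi\ge0$ be continuous with compact support in $\Omega'$. We first show that the image of $\psi\,dx$ under $\sigma\circ L_F$ has a continuous density $f_{\psi,F}$, and that $f_{\psi,F}\to f_{\psi,g}$ uniformly.

By a partition of unity, we may assume that $\psi$ is supported inside a small ball about a regular point $x$. Let $\chi$ be a chart of $\pi^*$ at $L(x)$, with values in $\mathbb R^k$. Choose a linear map $B:\mathbb R^q\to\mathbb R^{q-k}$ such that
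$$\Xi_F=(\chi\circ\sigma\circ L_F,\;B)$$
has an invertible derivative at $x$ when $F=g$. By Proposition 1, $D\Xi_F$ stays close to that matrix throughout the ball. So $\Xi_F$ is a diffeomorphism there, with uniform bi-Lipschitz constants.

The image of $\psi\,dx$ under $\Xi_F$ has density $(\psi/|\det D\Xi_F|)\circ\Xi_F^{-1}$, extended by zero. This density is continuous, is supported in a fixed bounded set, and converges uniformly as $F\to g$. Integrating out the last $q-k$ coordinates proves the claim. It also shows that $f_{\psi,g}(L(x'))>0$ whenever $\psi(x')>0$.

Since $\varphi1_{\Omega'}$ is lower semicontinuous, there are such functions $\psi_j$ increasing to it. Define $f=\sup_jf_{\psi_j,g}$. This is a lower semicontinuous density of the stated measure. It is positive because $L(u)=u$ and $\varphi(u)>0$ on $\pi^*$.

For (i), the open sets $\{f_{\psi_j,g}>h\}$ increase to the compact set $\pi^*$, so one of them equals $\pi^*$. For that $j$ and $F$ near $g$, we have $\nu_F\ge f_{\psi_j,F}\operatorname{vol}\ge h\operatorname{vol}$.

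For (ii), the measures $\nu_F-f_{\psi_j,F}\operatorname{vol}$ and $(f-f_{\psi_j,g})\operatorname{vol}$ are nonnegative, each with mass at most $1-\int\psi_j$. Let $F\to g$ and then $j\to\infty$. □

We call the function $f$ just constructed the *landing density*. At an isolated solution, it equals the probability of the attraction region.

## 3 ERROR ASYMPTOTICS AND OPTIMAL RESTART CHOICE

We begin with a finite-sample estimate that holds for any compact $\pi^*$ and any solver. Like the covering arguments later in this section, it uses nets and empty cells in the manner of Reznikov and Saff (2016).

**Proposition 4** Condition on $G_m$, and let $\nu$ be the law of the output of one run.

(i) Let $B_1,\dots,B_n$ be disjoint, and put $S=\sum_i(1-\nu(B_i))^r$. The probability that some $B_i$ contains no output is at least $S/(1+S)$.

(ii) Let $S(s)$ be the supremum of $\sum_{u\in T}(1-\nu(V(u,s)))^r$ over sets $T\subset\pi^*$ with pairwise distances above $2s$. Define
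$$Y(s)=r\,\nu\{y:\operatorname{dist}(y,\pi^*)>s\},\qquad\Psi=\int_0^{\operatorname{diam}\mathcal D}\min\{1,S(s)+Y(s)\}\,ds.$$
Then $\Psi/3\le\mathrm E[H\mid G_m]\le3\Psi$.

*Proof.* Since $1-a-b\le(1-a)(1-b)$ for $a,b\ge0$, the events that the $B_i$ are empty are pairwise negatively correlated. The number of empty sets thus has mean $S$ and second moment at most $S+S^2$. The Cauchy–Schwarz inequality gives (i).

Let $s<\operatorname{diam}\mathcal D$. An empty ball $V(u,s)$ with $u\in\pi^*$ forces $H>s$. So does an output farther than $s$ from $\pi^*$, which occurs with probability at least $Y(s)/(1+Y(s))$. Taking the larger of the two bounds gives $\Pr\{H>s\}\ge\min\{1,S(s)+Y(s)\}/3$.

Conversely, take a maximal set $T$. Every point of $\pi^*$ is within $2s$ of $T$. So $H>3s$ requires an empty ball $V(u,s)$ with $u\in T$, or an output farther than $s$ from $\pi^*$. Hence $\Pr\{H>3s\}\le S(s)+Y(s)$. Integrating both bounds gives (ii). □

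We now seek exact constants, first for $\pi^*=\{x_1^*,\dots,x_k^*\}$ with $k\ge2$. Put $\Delta_i=\min_{j\ne i}|x_i^*-x_j^*|$ and $\Delta=\min_i\Delta_i$. Let $\rho_{i,m}$ be the conditional probability, given $G_m$, that a run ends in $V(x_i^*,\Delta/3)$.

**Proposition 5** For an arbitrary solver, consider the following conditions.

- **(F1)** The sequence $\beta e_m$ is uniformly integrable, and $\Pr\{\operatorname{card}Z(G_m)=k\}\to1$.
- **(F2)** There are $\rho_i>0$ such that $\{\max_i|\rho_{i,m}-\rho_i|>\delta\}$ is negligible for each $\delta>0$.
- **(F2′)** Condition (F2) holds with $\delta/\log\beta$ in place of $\delta$.

Put $\rho_*=\min_i\rho_i$, $\lambda=-\log(1-\rho_*)$ and $\Delta_*=\sum_{i:\rho_i=\rho_*}\Delta_i$.

(i) Under (F1) and (F2),
$$\mathrm E[H]=\mathrm E[e_m]+(1+o(1))\sum_i\Delta_i\,\mathrm E[(1-\rho_{i,m})^r]+o(1/\beta).\tag{4}$$

(ii) Under (F1) and (F2′), the sum in (4) can be replaced by $\Delta_*(1-\rho_*)^r$. Consequently, $\beta\mathrm E[H]$ is bounded if and only if $\lambda r-\log\beta$ is bounded below. If $\lambda r-\log\beta\to s\in[-\infty,\infty]$, then
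$$\beta\,(\mathrm E[H]-\mathrm E[e_m])\to\Delta_*e^{-s}.$$

*Proof.* By uniform integrability, $\{e_m>\delta\}$ is negligible for each $\delta>0$. We can therefore choose $\delta_m\downarrow0$ so slowly that
$$\mathcal G_m=\{e_m\le\delta_m,\ \max_i|\rho_{i,m}-\rho_i|\le\delta_m\}$$
has a negligible complement.

Work on $\mathcal G_m$ and condition on $G_m$. Let $\mathcal I$ be the set of indices $i$ for which $V(x_i^*,\Delta/3)$ contains no output, and put $p_i=(1-\rho_{i,m})^r$. Then $\Pr\{i\in\mathcal I\}=p_i$, and $\Pr\{i,j\in\mathcal I\}\le p_ip_j$ for $i\ne j$. Since $\max_ip_i\to0$ uniformly on $\mathcal G_m$,
$$\Pr\{\mathcal I=\{i\}\}=(1+o(1))p_i,\qquad\Pr\{\operatorname{card}\mathcal I\ge2\}=o\Big(\sum_ip_i\Big).$$
If $\mathcal I=\{i\}$, then $\mathbb H(R,\pi^*\setminus\{x_i^*\})\le\delta_m$, so $|H-\Delta_i|\le\delta_m$. As $H$ is bounded, the event $\mathcal I\ne\emptyset$ contributes the middle term of (4), up to $o(1/\beta)$.

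If $\mathcal I=\emptyset$, then $H\le e_m$, with equality when $G_m$ has exactly $k$ zeros. The event that $\mathcal G_m$ holds, $\mathcal I=\emptyset$, and there are $k$ zeros has probability tending to one. By uniform integrability, the case $\mathcal I=\emptyset$ contributes $\mathrm E[e_m]+o(1/\beta)$. This proves (i).

Under (F2′), we may also require $|\rho_{i,m}-\rho_i|\le\delta_m/\log\beta$ on $\mathcal G_m$. If $r\le2\lambda^{-1}\log\beta$, then $p_i=(1+o(1))(1-\rho_i)^r$ uniformly, and the terms with $\rho_i>\rho_*$ have smaller order than $(1-\rho_*)^r$. If $r>2\lambda^{-1}\log\beta$, the sum and its replacement are both $o(1/\beta)$. The remaining assertions follow because $\beta\mathrm E[e_m]$ is bounded. □

Part (i) recovers the dichotomy of Pasupathy (2019) for $l\ne1/\lambda$, and part (ii) resolves $l=1/\lambda$. Condition (F1) follows from Proposition 2 and Assumption $A_4$ of that paper. Condition (F2) does not follow from the assumptions there, which control the attraction regions only almost surely. Some additional condition is in fact necessary.

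To see this, take $\mathcal D=(-2,2)$, $g(x)=x^2-1$ and uniform $\mu$. Let $\xi$ be uniform on $(0,1)$. For $m\ge3$, put $G_m=g+m^{-1/2}$ if $\xi\le1/\log m$, and $G_m=g-m^{-1/2}$ otherwise. Let the solver return the nearest zero of $F$, except when $b=F(0)+1>0$. In that case it returns the negative zero from starts within $e^{-1/b^2}$ of that zero, and the positive zero from all other starts.

Almost surely, the exception occurs for only finitely many $m$, and $A_1$–$A_9$ and $A_3'$ of Pasupathy (2019) hold with $\beta=\sqrt m$. When the exception does occur and $r\le e^m$, the negative zero is missed with probability at least $1/2$. Hence $\mathrm E[H]\ge1/(2\log m)$, contrary to Proposition 5(ii) of that paper.

We next verify our conditions for the solvers in (S4). Fix a sufficiently small $\delta_1\in(0,1)$. For $x\in\Omega$, let $x_n=N_g^n(x)$, and let $\tau$ be the first $n$ with $\operatorname{dist}(x_n,\pi^*)\le\delta_1$. Define
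$$\Lambda(x)=\sum_{n=0}^{\tau}\log K_n,\qquad K_n=2+\frac1{\operatorname{dist}(x_n,\partial\mathcal D)}+\frac1{\operatorname{dist}(Dg(x_n),\mathcal O^c)}.$$
The last term is omitted if $\mathcal O$ contains all matrices.

**Proposition 6** Under (S1)–(S5), $\beta\mathrm E[e_m]\to\kappa$. Suppose also that $\pi^*$ consists of $k\ge2$ points and $\mu(\Omega)=1$. Then (F1) and (F2) hold with $\rho_i=\mu(L^{-1}(x_i^*))$. Condition (F2′) holds if, in addition,

(a) $\{\|G_m-g\|_1>\beta^{-b}\}$ is negligible for some $b>0$;

(b) the solver is one of the three listed in Section 2.2; and

(c) $\int\Lambda\,d\mu<\infty$.

*Proof.* For $F$ near $g$, Proposition 3(i) shows that the compact set $\sigma(Z(F))$ is all of $\pi^*$. Proposition 2 with $R=Z(G_m)$ then gives $\beta\mathrm E[e_m]\to\kappa$. Uniform integrability of $\beta e_m$ follows from (1), (S1) and (S3).

If $\pi^*$ is finite, each $Dg(x_i^*)$ is injective by Proposition 1(i). So $F$ near $g$ is injective on a fixed ball about each $x_i^*$, and by (1) it has exactly $k$ zeros. This gives (F1). Since $\Omega'=\Omega$, Proposition 3(ii) gives (F2).

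For (F2′), let $x_n'$ be the iterates from $x$ under $F$, and put $\eta=\|F-g\|_1$ and $\eta_n=\eta+|x_n'-x_n|$. For the solvers in (b), $A$ and $DA$ are bounded by $CK_n^2$ within distance $1/(2K_n)$ of $Dg(x_n)$. For Gauss–Newton, this holds because the distance to $\mathcal O^c$ is the smallest singular value.

Thus, if $\eta_n\le1/(CK_n)$, the next step is defined and $\eta_{n+1}\le CK_n^2\eta_n$. Since $K_n\ge2$, there is a constant $a$ such that $K_n^a\eta_n\le1$ implies $\eta_{n+1}\le K_n^a\eta_n$. By induction,
$$\eta\,e^{a\Lambda(x)}\le\delta_1\quad\Longrightarrow\quad|x_\tau'-x_\tau|\le\delta_1.$$
By (1) and (2), for small $\delta_1$ and $F$ near $g$, both runs then end in the same ball $V(x_i^*,\Delta/3)$. Outside a negligible event, (a) and (c) therefore give
$$\rho_{i,m}\ge\rho_i-\mu\{a\Lambda>\log(\delta_1\beta^b)\}=\rho_i-o(1/\log\beta).$$
The matching upper bound follows from $\sum_i\rho_{i,m}\le1=\sum_i\rho_i$. □

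Under these conditions, the limit of $\beta\mathrm E[H]$ in the critical window is $\kappa+\Delta_*e^{-s}$. No smoothness of the boundaries of the attraction regions is required. If the orbits stay uniformly away from $\partial\mathcal D$, and their Jacobians from $\mathcal O^c$, condition (c) says only that $\tau$ has finite mean.

We turn to the main result, which concerns $d\ge1$. Put $w=f^{-1/d}$ on $M$ and $w=0$ on the remaining components. By Proposition 3, $w$ is bounded and upper semicontinuous. Define
$$a_r=\Big(\frac{\log r}{\omega_dr}\Big)^{1/d},\qquad\Phi_{m,r}=\mathrm E\left[\max_{u\in\pi^*}\sqrt{\frac{|\zeta(u)|^2}{\beta^2}+a_r^2\,w(u)^2}\right].$$
Let $\Phi^-_{m,r}$ be the same expression with the maximum replaced by the essential supremum with respect to $\operatorname{vol}$.

**Proposition 7** Assume (S1)–(S3) and $d\ge1$, and let $r(m)\to\infty$ at any rate.

(i) For every solver and every $\mu$,
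$$\mathrm E[H]\ge(1-o(1))\max\{\kappa/\beta,\ \operatorname{vol}(M)^{1/d}a_r\}.$$

(ii) If (S4) and (S5) also hold, then $\mathrm E[H]\le(1+o(1))\Phi_{m,r}$. Consequently, $\mathrm E[H]\asymp1/\beta+a_r$, and
$$\limsup\beta\mathrm E[H]<\infty\quad\Longleftrightarrow\quad\liminf\frac r{\beta^d\log\beta}>0.$$

(iii) If moreover $\mu(\Omega')=1$, then $\mathrm E[H]\ge(1-o(1))\Phi^-_{m,r}$. If in addition $f:M\to(0,\infty]$ is continuous, then $\mathrm E[H]\sim\Phi_{m,r}$. In that case, $r/(\beta^d\log\beta)\to l\in(0,\infty]$ implies
$$\beta\mathrm E[H]\to\mathrm E\left[\max_{u\in\pi^*}\sqrt{|\zeta(u)|^2+\Big(\frac d{l\,\omega_d}\Big)^{2/d}w(u)^2}\right].$$

*Proof.* We reduce the problem to the gaps $c$, bound them from above and below, and then collect the estimates.

*Step 1: reduction.* Put $s_m=1/\beta+a_r$. It suffices to prove the asymptotic inequalities along subsequences on which $1/(\beta s_m)\to\alpha$ and $a_r/s_m\to\gamma$. For bounded $v\ge0$ on $\pi^*$, write
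$$\mathcal T(v)=\mathrm E\Big[\sup_{\pi^*}\sqrt{\alpha^2|\zeta|^2+\gamma^2v^2}\Big].$$
Then $\Phi_{m,r}/s_m\to\mathcal T(w)$. Both $\Phi_{m,r}$ and $\Phi^-_{m,r}$ have order $s_m$, because $\kappa>0$ and $f$ is finite almost everywhere.

Choose $\delta_m\downarrow0$ so that
$$\mathcal G_m=\{G_m\text{ is admissible and }\|G_m-g\|_2\le\delta_m\}$$
has a negligible complement. Write $z=z_{G_m}$ and $\nu_m=\nu_{G_m}$. Proposition 2 gives
$$\mathrm E[H]=(1+o(1))\,\mathrm E\Big[1_{\mathcal G_m}\max_{\pi^*}\sqrt{|z|^2+c^2}\Big]+o(1/\beta).\tag{5}$$

By (S3), $\beta z$ converges in distribution to $\zeta$, with uniformly integrable supremum norm. Expectations of Lipschitz functionals of $\beta z$ therefore converge, even after restriction to events of probability tending to one. The conditional estimates below are uniform on $\mathcal G_m$.

*Step 2: upper bound on the gaps.* Assume (S4) and (S5). Let $v>w$ be continuous. By semicontinuity and compactness, $w<bv$ for some $b\in(0,1)$. Apply Proposition 3(i) with $h=(bv)^{-d}$ on $M$, and with $h$ a small positive constant elsewhere. Uniformly in $u\in\pi^*$,
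$$\nu_m\big(V(u,a_rv(u))\big)\ge(b^{-d}-o(1))\frac{\log r}r.$$
On the lower-dimensional components the left side is at least a constant times $a_r^{d-1}$, which is larger still.

Fix $\epsilon>0$, and take an $(\epsilon a_r/2)$-net of $\pi^*$ with $O(r/\log r)$ points. Suppose each ball $V(u,a_rv(u))$ centered at a net point meets $\sigma(R)$. Then, for large $r$, uniform continuity of $v$ gives $c\le a_r(v+\epsilon)$ everywhere. A union bound yields
$$\Pr\{c(u)>a_r(v(u)+\epsilon)\text{ for some }u\mid G_m\}\le r^{1-b^{-d}+o(1)}\to0.\tag{6}$$

Taking $v$ to be a large constant and $b=1/4$ also gives $\Pr\{\max c>Ca_r\mid G_m\}=O(r^{-2})$. Since $c$ is bounded and $r^{-2}=o(a_r)$, the exceptional event in (6) contributes $o(s_m)$ to (5). Hence
$$\limsup\mathrm E[H]/s_m\le\mathcal T(v+\epsilon).$$
Let $\epsilon\downarrow0$, and let continuous functions $v>w$ decrease to $w$. On a compact set, the maxima of a decreasing sequence of continuous functions converge to the maximum of the limit. So the right side tends to $\mathcal T(w)$, which proves the upper bound in (ii).

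*Step 3: existence of large gaps.* This step holds for any solver. Let $B\subset M$ be nonempty and relatively open, let $b>0$, and let $\epsilon\in(0,1/3)$. Suppose that on $\mathcal G_m$, for large $m$,
$$b^d\,\nu_m(B)\le(1-3\epsilon)\operatorname{vol}(B).\tag{7}$$
We claim that $\sup_Bc\ge ba_r$ with probability tending to one.

Choose a compact $B'\subset B$ with $(1-3\epsilon)\operatorname{vol}(B)<(1-2\epsilon)\operatorname{vol}(B')$. For large $r$, Fubini's theorem gives
$$\int_{B'}\nu_m(V(u,ba_r))\,d\operatorname{vol}(u)\le(1+o(1))\,\omega_d(ba_r)^d\,\nu_m(B)\le(1-2\epsilon)\operatorname{vol}(B')\frac{\log r}r.$$
By Markov's inequality, the points $u\in B'$ with $\nu_m(V(u,ba_r))\le(1-\epsilon)(\log r)/r$ have volume at least $\epsilon\operatorname{vol}(B')$.

Among these points, take a maximal set with pairwise distances above $2ba_r$. It has at least $r/(C\log r)$ elements, and the corresponding balls of radius $ba_r$ are disjoint. Each ball misses $\sigma(R)$ with probability at least $(1-o(1))r^{\epsilon-1}$. Apply Proposition 4(i) to the projected outputs. Since $S\ge r^\epsilon/(C\log r)\to\infty$, the claim follows.

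*Step 4: lower bounds.* Because $\nu_m(M)\le1$, condition (7) holds for $B=M$ and some $\epsilon$ whenever $b^d<\operatorname{vol}(M)$. With (5), this gives the second lower bound in (i). Dropping $c$ from (5) gives the first. The rest of (ii) follows, since $(\log r)/r=O(\beta^{-d})$ exactly when $\liminf r/(\beta^d\log\beta)>0$.

For (iii), take Lebesgue points $u_1,\dots,u_n\in M$ of $f$ with $f(u_i)<\infty$, and numbers $0<b_i<w(u_i)$. By Proposition 3(ii), each sufficiently small relatively open ball $B_i$ about $u_i$ satisfies (7) with $b=b_i$ and some $\epsilon$. Step 3 and (5) give
$$\liminf\frac{\mathrm E[H]}{s_m}\ge\mathrm E\left[\max\Big\{\alpha\max_{\pi^*}|\zeta|,\ \max_{i\le n}\sqrt{\alpha^2\inf_{B_i}|\zeta|^2+\gamma^2b_i^2}\Big\}\right].$$

Shrink the balls and let $b_i\uparrow w(u_i)$. Then let $n\to\infty$, choosing the pairs $(u_i,w(u_i))$ dense in the graph of $w$ over all such Lebesgue points. These points have full measure in $M$, and $\zeta$ is continuous. The resulting bound is thus at least $\lim\Phi^-_{m,r}/s_m$.

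If $f$ is continuous, then $\Phi^-_{m,r}=\Phi_{m,r}$. The final limit follows from $\beta^d(\log r)/r\to d/l$. □

For an illustration, let $g(x)=|x|^2-1$ on the disc of radius $3$ in the plane. Let $G_m(x)=g(x)+\langle\bar\xi_m,x\rangle$, where $\bar\xi_m$ is the mean of $m$ independent standard normal vectors. Start Gauss–Newton uniformly on $\{1/2<|x|<2\}$. Then $L(x)=x/|x|$ and $f=1/(2\pi)$, so for a standard normal vector $\xi$,
$$\mathrm E[H]\sim\mathrm E\sqrt{\frac{|\xi|^2}{4m}+\Big(\frac{\pi\log r}r\Big)^2}.$$
Here every positive multiple of $\beta\log\beta$ attains the rate $1/\beta$, but no finite multiple attains the constant $\kappa$. This contrasts with the sharp threshold for isolated solutions.

We finally show that the logarithm is a cost of independence. An ordinary grid of mesh $1/\beta$ has order $\beta^q$ points, which is too many. We instead refine only the $d$-dimensional faces of a coarse grid. For $h>0$ and an integer $n\ge1$, define
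$$\mathcal S(h,n)=\{x\in\mathcal D\cap(h/n)\mathbb Z^q:\text{ at least }q-d\text{ coordinates of }x\text{ lie in }h\mathbb Z\}.$$
For $h\le1$, this set has at most $Ch^{-q}n^d$ points. In a related construction, Di Rocco, Eklund, and Gäfvert (2020) sample an algebraic variety by intersecting it with a fine family of coordinate flats of complementary dimension. Our flats need not meet $\pi^*$, because the solver carries them onto it.

**Proposition 8** Assume (S1)–(S4).

(i) There is $h_0>0$ such that, for any $h=h(m)\le h_0$ and $n=n(m)$, running the solver from every point of $\mathcal S(h,n)$ gives
$$(1-o(1))\frac\kappa\beta\le\mathrm E[H]\le(1+o(1))\,\mathrm E\sqrt{\frac{\max_{\pi^*}|\zeta|^2}{\beta^2}+\frac{d\,h^2}{n^2}}.$$
For fixed $h$ and $n=\lceil\beta\rceil$, this uses $O(\beta^d)$ starts and gives $\mathrm E[H]=O(1/\beta)$.

(ii) If $d\ge1$, any rule that uses at most $r$ starts has $H\ge r^{-1/d}/C$. Thus the order $\beta^d$ cannot be reduced.

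*Proof.* Put $\Theta_F=\sigma\circ L_F$ and $c_q=2^{-q/2}$. On $\pi^*$ we have $\Theta_g(u)=u$ and $D\Theta_g(u)=Q_u$. By Proposition 1, for sufficiently small $\delta>0$ and $F$ near $g$,
$$\|D\Theta_F-Q_u\|\le c_q/2\quad\text{on }V(u,2\delta)\subset\mathcal D,\quad\text{for all }u\in\pi^*.\tag{8}$$
Choose $\delta$ so that also $4C\delta<1$, with $C$ the constant in (3). For small $h_0$ and $F$ near $g$, we further have
$$\sqrt q\,h_0+\max_{u\in\pi^*}|\Theta_F(u)-u|\le c_q\delta/2.\tag{9}$$

Fix $u\in\pi^*$, and let $k\le d$ be the dimension at $u$. Arrange an orthonormal basis of $\ker Dg(u)$ as a $q\times k$ matrix. By the Cauchy–Binet formula, its squared $k\times k$ minors sum to one, so some minor has modulus at least $c_q$. Let $\mathcal E$ be the corresponding coordinate subspace. All singular values of $Q_u|_{\mathcal E}:\mathcal E\to\ker Dg(u)$ are at most one, so its inverse has norm at most $1/c_q$. If $k=0$, take $\mathcal E=\{0\}$.

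Let $x_0\in h\mathbb Z^q$ be nearest to $u$. By (8) and (9), the map
$$e\mapsto e-(Q_u|_{\mathcal E})^{-1}Q_u\big(\Theta_F(x_0+e)-u\big)$$
is a $1/2$-contraction of $\{e\in\mathcal E:|e|\le\delta\}$ into itself. At its fixed point, $v=\Theta_F(x_0+e)$ satisfies $Q_u(v-u)=0$ and $|v-u|\le4\delta$. By (3), $|v-u|\le C|v-u|^2$, which forces $v=u$.

Round the coordinates of $e$ to multiples of $h/n$. This gives a point of $\mathcal S(h,n)\cap V(u,2\delta)$ within $\sqrt d\,h/(2n)$ of $x_0+e$. By (8), $\Theta_F$ is $2$-Lipschitz on this ball, so $c(u)\le\sqrt d\,h/n$. The bound holds for every $u$, and (i) follows from Proposition 2 and (S1)–(S3), as in (5).

For (ii), at most $r$ balls of radius $H$ cover $M$, unless $R$ is empty and the claim is trivial. Each meets $M$ in volume at most $CH^d$, so $\operatorname{vol}(M)\le CrH^d$. □

The design uses only $d$ and the coarse mesh $h$. In the full-rank case, $d=q-p$ is known in advance. If $h_0$ is unknown, letting $h\to0$ slowly multiplies the count by a factor that grows as slowly as one wishes. For $d=0$, the design is a fixed finite grid, and it attains $\beta\mathrm E[H]\to\kappa$.

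## 4 SUMMARY AND CONCLUDING REMARKS

For smooth systems under (S1)–(S5), the logarithmic restart rule extends to $r\asymp\beta^d\log\beta$ on solution sets of dimension $d\ge1$. For isolated solutions, under (F1) and (F2′), the threshold is determined to within a bounded number of restarts. The grid design of Proposition 8 reduces the count to the optimal order $\beta^d$.

These counts translate into budgets. Suppose (S1)–(S5) hold, $d\ge1$, $\beta=\sqrt m$, and each run costs $m$ units. With total budget $N$, the best error of MRR has order $((\log N)/N)^{1/(d+2)}$, while the grid design attains $N^{-1/(d+2)}$.

We close with three remarks.

(i) The exact constant in Proposition 7 requires $\mu(\Omega')=1$ and a continuous landing density. Without continuity, we have only placed the error between $\Phi^-_{m,r}$ and $\Phi_{m,r}$. For singular solution sets of positive dimension, only Proposition 4 applies. Our lower bounds concern the set of returned points, and do not cover estimators that interpolate between them.

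(ii) Under (S1)–(S4), runs need not be carried to their limits. By the error bound and (2), stopping once $|G_m(x)|\le\epsilon_m$ moves each output by at most $C\epsilon_m$, outside a negligible event. Any tolerance $\epsilon_m=o(1/\beta)$ therefore leaves the asymptotic formulas unchanged.

(iii) Pasupathy (2019) recommends equalizing the attraction probabilities. The analogue here, a uniform landing density on $M$, minimizes the leading term of $\Phi_{m,r}$ when $\beta a_r\to\infty$. At the critical scale, the criterion also depends on where the noise field $\zeta$ is large. Since $\Phi_{m,r}$ is convex in $f$, choosing the landing density is a convex problem. Constructing a starting distribution that realizes the optimum from pilot runs remains open.

## REFERENCES

Behling, R., and A. Iusem. 2013. "The Effect of Calmness on the Solution Set of Systems of Nonlinear Equations". *Mathematical Programming* 137:155–165.

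Beyn, W.-J. 1993. "On Smoothness and Invariance Properties of the Gauss–Newton Method". *Numerical Functional Analysis and Optimization* 14:503–514.

Chen, Y.-C. 2018. "Statistical Inference with Local Optima". arXiv:1807.04431.

Chen, Y.-C. 2022. "Solution Manifold and Its Statistical Applications". *Electronic Journal of Statistics* 16. arXiv:2002.05297.

Chen, Y.-C., C. R. Genovese, and L. Wasserman. 2017. "Density Level Sets: Asymptotics, Inference, and Visualization". *Journal of the American Statistical Association* 112:1684–1696.

Di Rocco, S., D. Eklund, and O. Gäfvert. 2020. "Sampling and Homology via Bottlenecks". arXiv:2010.07976.

Dontchev, A. L., and R. T. Rockafellar. 2014. *Implicit Functions and Solution Mappings*. 2nd ed. New York: Springer.

Falconer, K. J. 1983. "Differentiation of the Limit Mapping in a Dynamical System". *Journal of the London Mathematical Society* (2) 27:356–372.

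Jaiswal, P., and J. Larson. 2021. "Multistart Algorithm for Identifying All Optima of Nonconvex Stochastic Functions". arXiv:2108.13504.

Janson, S. 1986. "Random Coverings in Several Dimensions". *Acta Mathematica* 156:83–118.

Pasupathy, R. 2019. "The Number of Random Restarts Required to Identify All Solutions to a Nonlinear System: Applications to Global Stochastic Optimization". In *Proceedings of the 2019 Winter Simulation Conference*, edited by N. Mustafee et al. IEEE.

Penrose, M. D., and X. Yang. 2025. "Random Coverage of a Manifold with Boundary". arXiv:2509.19278.

Reznikov, A., and E. B. Saff. 2016. "The Covering Radius of Randomly Distributed Points on a Manifold". *International Mathematics Research Notices*. arXiv:1504.03029.

van der Vaart, A. W., and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. New York: Springer.
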